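# A Sparse Solution with Random Non-Zeros is Recoverable at Linear Sparsity for Every Full-Spark Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an underdetermined linear system $Ax=b$ with $n$ equations and $N$ unknowns, assuming only that every $n$ columns of $A$ are linearly independent. The support of the $k$-sparse solution is arbitrary, and its non-zero values are random complex numbers with arbitrary, unknown scales. We show that a greedy algorithm finds this solution in polynomial time, with probability $0.99$, from $n=k(N/k)^{o(1)}$ equations. The overhead depends only on $N/k$ and on the density of the values. Thus, when $N=O(n)$, the sparsity may be a constant fraction of $n$, which is the optimal order. The same holds for real systems with two non-negative solution vectors sharing a support. No coherence or conditioning assumption is made. The algorithm alternates preconditioning with a randomized orthogonal matching pursuit, and the proof bounds how much the preconditioner can learn about each coefficient.**

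## I. Introduction

This paper studies the computation of sparse solutions of $Ax=b$, where $A$ is an $n\times N$ real or complex matrix with columns $a_j$. The matrix has *full spark* if every $n$ columns are independent. In that case a solution with at most $n/2$ non-zeros is the unique minimizer of

$$(P_0):\quad \min_x\ \|x\|_0\quad\text{subject to}\quad Ax=b. \tag{1}$$

Uniqueness therefore holds at sparsity proportional to $n$, however the columns are correlated. Can the solution also be found at such sparsity? What must be assumed about $A$ in order to find it?

For unrestricted inputs, $(P_0)$ is hard even to approximate [1]. Linear sparsity is reached for special matrices: random ones by linear programming [5], [9], and Vandermonde ones by Prony's method. For random supports and signs, incoherent dictionaries with near-minimal spectral norm allow sparsity of order $n/\log N$ [4], [24].

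Bruckstein, Elad and Zibulevsky [3], studying non-negative systems, observed that scaling the columns and multiplying by a preconditioner $P$ leaves the problem unchanged, while improving both the coherence bounds and the Orthogonal Matching Pursuit (OMP). They asked what an optimal $P$ could achieve, and whether a probabilistic analysis would give stronger bounds.

In general, no fixed $P$ rescues the coherence bounds. Take the positive $n\times2n$ Vandermonde matrix with nodes $t_j$ and $t_j+\epsilon$. Each difference $a(t_j+\epsilon)-a(t_j)$ is a combination of the columns $a(t_l)$ with coefficients $O(\epsilon)$. Given $P$, choose $j$ maximizing $\|Pa(t_j)\|$. This column makes an angle $O(\epsilon)$ with its twin, so the coherence tends to $1$ uniformly in $P$.

In this work we change the preconditioner during the pursuit. For **every** full-spark matrix and **every** support of size $k$, we recover a solution with random complex values from

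$$n=k\cdot 2^{O(\sqrt{\Lambda\log\Lambda})},\qquad \Lambda=\log(4N/k), \tag{2}$$

equations. Here and below $\log$ is to base 2. For bounded $N/n$ this gives $k\ge cn$. To our knowledge, no earlier polynomial-time guarantee reaches linear sparsity for all full-spark matrices.

The closest earlier result is due to Chandrasekaran, Meka and Stavropoulos [6], following work on preconditioned Lasso [20]. They treat arbitrary matrices and uniformly random supports, and obtain prediction error $\epsilon$ from $O(k^4(\log\log\kappa)^2\epsilon^{-2}\log N)$ noisy equations, where $\kappa$ is a sparse condition number. We instead randomize the values, in the spirit of smoothed analysis [22], and obtain exact recovery. The MUSIC algorithm also handles every full-spark matrix, but needs $k$ measurement vectors with a common support [8]. We need one complex vector or two real ones.

Several ideas are borrowed. The preconditioner is the radial isotropic scaling of Barthe [2] and Forster [15]; see [7], [18] for algorithms and [19] for its combination with reweighting. A randomized OMP appears in [12]. Controlling overfitting through leaked information comes from adaptive data analysis [10], [13], and our per-column counters resemble individual privacy accounting [14].

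Section II constructs the preconditioner. Section III presents the algorithm and the main theorems, including the non-negative case. Section IV contains the analysis. Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\langle u,v\rangle=u^*v$.

## II. Preconditioning: A Result for Arbitrary Matrices

We need the following form of the known scaling theorem, and include a proof for completeness.

*Lemma 1:* Given weights $p_1,\dots,p_N>0$, there are a subspace $V$ spanned by columns of $A$ and a matrix $P$ such that:

- $\dim V\le\sum_jp_j$, and $a_j\in V$ whenever $p_j>1$;
- the kernel of $P$ within the range of $A$ is $V$;
- the vectors $u_j=Pa_j/\|Pa_j\|$, with $u_j=0$ for $a_j\in V$, satisfy

$$\sum_j p_ju_ju_j^*\preceq 2I. \tag{3}$$

*Proof:* Let $J$ maximize $\sum_{j\in J}p_j-\operatorname{rank}A_J$, and let $V$ be the span of $A_J$. Comparison with the empty set bounds $\dim V$. Let $a'_j$, $j\notin J$, be the projections of the other columns onto $V^\perp$. Maximality gives $\sum_{j\in T}p_j\le\operatorname{rank}A'_T$ for every $T$ disjoint from $J$. In particular, $p_j\le1$ outside $J$. By Edmonds' theorem [11], these inequalities imply that $(p_j)_{j\notin J}$ is dominated by a convex combination of indicator vectors of bases of $A'$.

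Work in the span $U$ of the $a'_j$. Put $G=\sum_j\gamma_ja'_ja_j'^*$ and $\tau_j=\gamma_ja_j'^*G^{-1}a'_j$. Start with all $\gamma_j=1$, and double some $\gamma_j$ with $\tau_j<p_j/2$ as long as one exists. Each doubling changes

$$\Phi=\ln\det G-\sum_{j\notin J}p_j\ln\gamma_j$$

by $\ln(1+\tau_j)-p_j\ln2\le-p_j/6$. By Cauchy–Binet, $\det G\ge|\det A'_B|^2\prod_{j\in B}\gamma_j$ for every basis $B$. Averaging the logarithms and using $\gamma_j\ge1$ gives $\Phi\ge\min_B\ln|\det A'_B|^2$. Hence the process stops.

Let $P$ be the projection onto $U$ followed by $G^{-1/2}$. Then $\sum_j\tau_ju_ju_j^*$ is the identity on $U$, and $\tau_j\ge p_j/2$ gives (3). □

We break ties deterministically, so that $P$ is a function of the weights. The set $J$ is found by submodular minimization [17]. For rational $A$ and $p_j\ge1/N$, the number of doublings is polynomial in the bit length of $A$.

## III. Pursuit with Repeated Preconditioning

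### A. The Model

Let $b=Ax$, where $x$ has an arbitrary support $S$ with $|S|\le k\le N$, and

$$x_i=\sigma_i\xi_i,\qquad i\in S. \tag{4}$$

The scales $\sigma_i>0$ are arbitrary. The $\xi_i$ are random points of the complex unit disc. We assume only that each has a planar density at most $\beta$, conditionally on the others. Necessarily $\beta\ge1/\pi$.

Our bounds also cover independent complex Gaussians with arbitrary variances, with $\beta=1/\pi$, since these are scale mixtures of uniform distributions on discs.

### B. The Algorithm

The input is $A$, $b$ and $k$. With $\Lambda$ as in (2) and a sufficiently large absolute constant $C_0$, set

$$r=\Big\lceil\sqrt{\Lambda/\log\Lambda}\Big\rceil,\quad R=(2N/k)^{1/r},\quad q=\lceil C_0\Lambda\rceil,\quad \eta=q^{-3}.$$

Thus $r\le q$ and $2^{-q}N/k\le\eta^2$. Define the soft threshold

$$f(z)=1-(1-\omega^q)^3,\qquad \omega=\min\{1,\max\{0,z-1\}\}. \tag{5}$$

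It is twice continuously differentiable, equals $0$ for $z\le1$, and equals $1$ for $z\ge2$.

Start with weights $p_j=k/N$ and counters $c_j=0$, and repeat the following *round*.

1. **Precondition.** Compute $V$, $P$ and $u_j$ from Lemma 1, and put $v=Pb$. If $v=0$, return a set $T$ of columns forming a basis of $V$, and the solution $\hat x$ supported on $T$.

2. **Pursue.** Let $\Pi$ be the orthogonal projector onto the span of the $u_j$ selected so far in this round, initially $0$, and let $\Pi^\perp=I-\Pi$. A *level* with threshold $\theta$ tests each column once, in a fresh uniformly random order. It selects column $j$ with probability
$$f\big(|\langle u_j,\Pi^\perp v\rangle|/\theta\big),$$
updating $\Pi$ immediately. The first threshold is the least power of two that is at least $\|v\|$, and each further level halves it. Run levels until one makes a selection. After that level, and after each later one, run another level with probability $1/4$.

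3. **Reweight.** With the final $\theta$ and $\Pi$, draw
$$y=\Pi(v/\theta+g),$$
where $g$ is standard complex Gaussian. Let $\Pi_j$ be the projector in force when $j$ was tested in the final level. Add $\|\Pi u_j\|^2$ to each $c_j$. *Boost* every $j$ with
$$c_j>\eta^2\quad\text{or}\quad|\langle\Pi_ju_j,y\rangle|>4, \tag{6}$$
by multiplying $p_j$ by $R$ and resetting $c_j$ to $0$.

After $r$ boosts a column has weight $2$, so $u_j=0$ from then on and it is never boosted again. Every selected column is boosted. Hence at most $rN$ rounds are completed.

The last identity in the proof of Lemma 1 gives $\max_j|\langle u_j,v\rangle|\ge\|v\|/\sqrt N$, so a round has $O(\log N)$ levels in expectation. For rational $A$, the expected number of operations is therefore polynomial in the bit length of $A$. Here exact arithmetic, roots, rounding to a power of two and sampling have unit cost.

### C. Main Results

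*Theorem 1:* For every matrix $A$ and every $x$ following (4), the algorithm returns an exact solution of $A\hat x=b$, and

$$\mathbb E\,|T|\le\beta k\,2^{C\sqrt{\Lambda\log\Lambda}}. \tag{7}$$

The proof is given in Section IV. Exact recovery follows directly.

*Theorem 2:* If $A$ has full spark, then

$$\Pr(\hat x\ne x)\le\frac{\beta k}{n}\,2^{C\sqrt{\Lambda\log\Lambda}}. \tag{8}$$

In particular, for all $\rho,\beta,\delta>0$ there is $c>0$ such that, whenever $N\le\rho n$ and $k\le cn$, recovery succeeds with probability at least $1-\delta$.

*Proof:* If a fixed subspace omits some $a_i$ with $i\in S$, then it contains $b$ for at most one value of $\xi_i$, given the others. Only finitely many subspaces are spanned by columns. Thus, almost surely, the final $V$ contains every $a_i$ with $i\in S$.

If also $|T|<n$, full spark forces $S\subseteq T$, and so $\hat x=x$. Markov's inequality gives (8). Its right side tends to zero with $k/n$, uniformly over $N\le\rho n$. □

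We note three consequences.

- **Non-negative systems.** Let $A$ be real, and let $b^{(1)}=Ax^{(1)}$ and $b^{(2)}=Ax^{(2)}$ be two channels with a common support. Suppose, for example, that the non-zeros $x_i^{(1)},x_i^{(2)}$ are independent and uniform on $[0,\sigma_i]$. Both theorems apply to $b^{(1)}+\sqrt{-1}\,b^{(2)}$, with $\beta=2$. Even without full spark, linear programming over the columns lying in $V$ almost surely gives a non-negative solution for each channel with at most $|T|$ non-zeros.
- **Fourier samples.** For prime $N$, every set of rows of the Fourier matrix has full spark, by Chebotarëv's theorem [23]. Thus *any* fixed fraction of the frequencies permits efficient recovery on *any* support of size $cN$, under (4).
- **Decoding.** Full-spark matrices are the parity-check matrices of maximum distance separable codes. Every such complex code with rate bounded away from $1$ can be efficiently decoded from a constant fraction of errors, with arbitrary positions and Gaussian values.

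## IV. Theoretical Study

A column of $S$ that correlates with $v$ tends to be boosted, and by (3) little weight is boosted along with it. The danger is cancellation: the terms $x_iPa_i$ may be much larger than their sum $v$. Cancellation is unlikely for a fixed $P$, but our $P$ depends on $x$. We show that it remains unlikely.For $i\in S$ and a level with threshold $\theta$, define

$$D_i=\sigma_i\|Pa_i\|/\theta.$$

Let $M_i$ be the largest $D_i$ over all levels of the run, or $0$ if there are none.

### A. Growth of the Weights

For a completed round $t$, let $\theta_t$ be the threshold of its first selecting level. Let $\mathcal F_t$ contain $x$ and everything up to the end of that level. The final threshold is $2^{-d}\theta_t$, where $\Pr(d\ge a\mid\mathcal F_t)=4^{-a}$. Consequently,

$$\tfrac14\min\{1,z^2\}\le\Pr(2^dz\ge1\mid\mathcal F_t)\le z^2\qquad(z\ge0). \tag{9}$$

Put $\kappa_t=\|v\|^2/\theta_t^2$.

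*Lemma 2:* $\mathbb E|T|\le k+6R\eta^{-2}\,\mathbb E\sum_t\kappa_t$.

*Proof:* Imagine that the levels of round $t$ continue forever, with $d$ drawn independently. A selection at threshold $\theta$ lowers $\|\Pi^\perp v\|^2$ by at least $\theta^2$. If $n_a$ selections occur at threshold $2^{-a}\theta_t$, then $\sum_a4^{-a}n_a\le\kappa_t$. Hence the final projector satisfies

$$\mathbb E[\operatorname{rank}\Pi\mid\mathcal F_t]\le\kappa_t. \tag{10}$$

By (3), $\sum_jp_j\|\Pi u_j\|^2\le2\operatorname{rank}\Pi$. A weight is constant between its boosts. So the boosts due to the first condition of (6) act on a total weight of at most $2\eta^{-2}\sum_t\operatorname{rank}\Pi$.

Suppose $j$ meets only the second condition. It was not selected, so $|\langle u_j,\Pi_j^\perp v\rangle|<2\theta$. Also,

$$\langle\Pi_ju_j,y\rangle=\frac{\langle u_j,v\rangle-\langle u_j,\Pi_j^\perp v\rangle}{\theta}+\langle\Pi_ju_j,g\rangle. \tag{11}$$

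Thus $|\langle u_j,v\rangle|>\theta$ or $|\langle\Pi_ju_j,g\rangle|>1$. By (9) and Markov's inequality, this has conditional probability at most

$$|\langle u_j,v\rangle|^2/\theta_t^2+\mathbb E[\|\Pi u_j\|^2\mid\mathcal F_t].$$

Multiplying by $p_j$ and summing gives at most $4\kappa_t$.

A boost adds less than $Rp_j$ to the total weight. That total starts at $k$, and its final value bounds $|T|$. □

### B. Two Auxiliary Bounds

The first bound explains the random order of the tests. It is in the spirit of Garsia's rearrangement theorem [16].

*Lemma 3:* Let $\sum_ju_ju_j^*\preceq BI$ and $\|u\|\le1$. Test the columns in a uniformly random order, while the range of a projector $\Pi$ grows by any rule that does not anticipate the order. If $\Pi_j$ is its value just before $j$ is tested, then

$$\mathbb E\sum_j|\langle u_j,\Pi_j^\perp u\rangle|^2\le CB.$$

*Proof:* Test the columns at independent exponential times of mean $1$. At time $t$, let $\phi_t=\Pi^\perp u$, and let $F_t$ be the sum of $u_ju_j^*$ over the untested columns. Each untested column is tested at rate $1$, so the required expectation equals $\int_0^\infty\mathbb E\,\phi_t^*F_t\phi_t\,dt$.

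Put $\Delta_0=\phi_0$, $\Delta_a=\phi_a-\phi_{a-1}$ for integers $a\ge1$, and $\delta_a^2=\mathbb E\|\Delta_a\|^2$. Increments of $\phi$ over disjoint intervals are orthogonal, so $\sum_a\delta_a^2\le2$.

Let $a\le m\le t<m+1$, with $m$ an integer. Conditioning at time $a$ gives $\mathbb E\,\Delta_a^*F_t\Delta_a\le Be^{-(m-a)}\delta_a^2$. Moreover, $\|\phi_t-\phi_m\|\le\|\Delta_{m+1}\|$. By Minkowski's inequality,

$$(\mathbb E\,\phi_t^*F_t\phi_t)^{1/2}\le\sqrt B\Big(\delta_{m+1}+\sum_{a\le m}e^{-(m-a)/2}\delta_a\Big).$$

Square, sum over $m$, and apply Young's convolution inequality. □

The second bound estimates a Shtarkov integral [21]. Consider an almost surely finite sequential experiment depending on $\xi\in\mathbb R^2$. Its successive outcomes have conditional densities $\pi_t$ that are $C^2$ in $\xi$, and whose first two derivatives vanish wherever $\pi_t$ does. A complete history $h$ has density $L_h(\xi)=\prod_t\pi_t$. Define the *information* of a step by

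$$\iota_t=\int\big(|\nabla\pi_t|^2/\pi_t+\|\nabla^2\pi_t\|\big),$$

integrating over its outcomes, with $0/0=0$.

*Lemma 4:* Let $Q$ be an axis-parallel rectangle with sides at most $\rho$. If $\mathbb E_\xi\sum_t\iota_t\le\mathcal I$ throughout $Q$, then

$$\int\sup_{\xi\in Q}L_h(\xi)\,dh\le1+2\rho\sqrt{\mathcal I}+2\rho^2\mathcal I.$$

*Proof:* The scores $s_t=\nabla\pi_t/\pi_t$ are martingale differences. Their sum $s=\nabla L/L$ therefore has $\mathbb E|s|^2\le\mathcal I$, and so $\int|\nabla L_h|\,dh\le\sqrt{\mathcal I}$. Where $L>0$,

$$\frac{|\partial_1\partial_2L|}{L}\le|s|^2+\sum_t\Big(|s_t|^2+\frac{\|\nabla^2\pi_t\|}{\pi_t}\Big).$$

Where $L=0$, its derivatives vanish. Hence $\int|\partial_1\partial_2L_h|\,dh\le2\mathcal I$.

By the fundamental theorem of calculus, $\sup_QL_h$ is at most its value at a corner, plus the integrals of $|\nabla L_h|$ along the two adjacent sides, plus $\iint_Q|\partial_1\partial_2L_h|$. Integrate this over $h$. □

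### C. Cancellation is Rare

*Lemma 5:* For every $i\in S$ and every integer $\ell\ge1$,

$$\Pr(M_i\ge2^\ell)\le\beta\,(Cq\ell)^{2r}\,2^{-7\ell/4}. \tag{12}$$

*Proof:* Condition on the other coefficients. Write $\xi=\xi_i$ and $D=D_i$, and let $\xi$ range over the square $Q_0=[-1,1]^2$.

For the analysis, start each round at the least power of two that is at least $\max_{\xi\in Q_0}\|v\|$. This only prepends levels with no selection. Taking $\xi=\pm1$ shows that the first level has $D\le1$. If this maximum is zero, the run ends. If it is positive but $v=0$, let the levels continue instead of halting, which can only increase $M_i$.

*Abort* the run when a level with $D\ge2^\ell$ is about to begin. We must bound the probability of aborting.

The *history* consists of the test orders, all coin outcomes, and the vectors $y$. It determines the weights, counters, $P$, $\Pi$, $\theta$ and $D$, without reference to $\xi$.

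**Step 1: Checkpoints.** *Epoch* $\nu$ is the period during which $i$ has had exactly $\nu$ boosts. Only $\nu<r$ matters, since afterwards $D=0$.

During a pursuit, call $c_i+\|\Pi u_i\|^2$ the *exposure*. It is non-decreasing within an epoch and never exceeds $2$. A level is *quiet* if the exposure at its end is at most $\eta^2$. The first level of a round is quiet, and the quiet levels form an initial part of the round. A completed round with a non-quiet level ends the epoch.

Checkpoint $(\nu,0)$ is the start of epoch $\nu$. For $1\le s<\ell$, checkpoint $(\nu,s)$ is the end of the first quiet level of that epoch with $D\ge2^s$. Since $D$ starts at most at $1$ and doubles, that level has $D<2^{s+1}$. The checkpoints are therefore reached in order. Define

$$Z(\nu,s)=\int\sup_{\xi\in Q_0}L_h(\xi)\,dh,$$

integrating over the histories that end at this checkpoint. Then $Z(0,0)=1$.

In a quiet level, column $i$ is not selected. So $|\langle u_i,\Pi^\perp v\rangle|/\theta<2$ at its test. The expression $\langle u_i,\Pi^\perp v\rangle/\theta$ is complex affine in $\xi$, with slope of modulus $D\|\Pi^\perp u_i\|^2\ge D(1-\eta^2)$.

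For a history ending at $(\nu,s)$, it follows that $L_h$ vanishes on $Q_0$ outside a rectangle $Q_h\subseteq Q_0$ with sides at most $6\cdot2^{-s}$. This also holds for $s=0$. Hence

$$\Pr\big((\nu,s)\text{ is reached}\big)\le36\,\beta\,4^{-s}Z(\nu,s). \tag{13}$$

**Step 2: The levels of a segment.** Fix a history ending at $(\nu,s)$ and any $\xi\in Q_0$. The following *segment* lasts until $(\nu,s+1)$, the end of the epoch, or the end of the run. Put $H=2^{s+2}$.

All its levels up to and including the first non-quiet one have $D<H$. That level makes a selection, so every later level requires a successful coin of probability $1/4$. Summing over the levels of the segment, we obtain

$$\mathbb E\sum_{D\ge H}D^2\le\ell H^2,\qquad\Pr(\text{abort in this segment})\le16\cdot4^{s-\ell}. \tag{14}$$

We also claim that

$$\mathbb E\sum_{D<H}(D/H)^4\le3. \tag{15}$$

For $a\ge0$, count the continuation coins tossed after a level with $2^{-a-1}\le D/H<2^{-a}$. There is at most one per round. Each time, with probability $4^{-a}$, the coins call for $a$ more levels. This takes $D$ to at least $H/2$, making the round the last of the segment. The expected count is thus at most $4^a$.

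Every round other than the last ends with a continuation coin. The final values of $(D/H)^4$ in these rounds therefore have expected sum at most $\sum_a4^a16^{-a}=4/3$. Within each round the terms form a geometric sequence, so the left side of (15) is at most $\frac{16}{15}(1+\frac43)<3$.

**Step 3: The information in a segment.** Given the history, the test orders and continuation coins do not depend on $\xi$. Consider a test of column $j$, and put $\gamma=|\langle u_j,\Pi^\perp u_i\rangle|^2$. The number $\langle u_j,\Pi^\perp v\rangle/\theta$ is affine in $\xi$ with squared slope modulus $D^2\gamma$. From (5), on $1<z<2$,

$$f\ge\omega^q,\qquad\max\Big\{\frac{f'^2}{f(1-f)},\ |f'|,\ |f''|\Big\}\le9q^2\omega^{q-2}.$$

The derivatives vanish elsewhere. So the test has $\iota\le Cq^2D^2\gamma\,\omega^{q-2}$.

For any $\lambda>0$ we have $\omega^{q-2}\le\lambda^{-2}f+\lambda^{q-2}$. Tests with $D=0$ carry no information. For the others, take $\bar D=\max\{D,H\}$ and $\lambda=D/(2\bar D)$. This gives

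$$\iota\le Cq^2\bar D^2\gamma\,\big(f+2^{-q}(D/\bar D)^4\big). \tag{16}$$

The selection occurs with probability $f$, and then raises the exposure by $\gamma/\|\Pi^\perp u_j\|^2\ge\gamma$. If the exposure is surely at most $\chi$, it follows that

$$\mathbb E\sum_{\text{tests}}\bar D^2\gamma f\le\chi\,\mathbb E\max\bar D^2.$$

For the second term of (16), note that $p_j\ge k/N$. By (3) and Lemma 3, the values $\gamma$ of one level have expected sum at most $CN/k$, conditionally on the past. Recall that $2^{-q}N/k\le\eta^2$.

Finally, a Gaussian draw $y$ has $\iota\le CD^2\|\Pi u_i\|^2$, and these squared norms sum to at most $\chi$ over the epoch. Together with (15), this yields

$$\mathbb E\sum\iota\le Cq^2\Big[\chi\,\mathbb E\max\bar D^2+\eta^2\Big(H^2+\mathbb E\sum_{D\ge H}D^2\Big)\Big]. \tag{17}$$

**Step 4: Recursion.** The density of an extended history is $L_h$ times the density of its segment. We apply Lemma 4 to the segment on $Q_h$, with $\rho=24/H$.

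With $\chi=2$, (14) bounds (17) by $Cq^2\ell H^2$. Summing over the last checkpoint of the epoch gives

$$Z(\nu+1,0)\le Cq^2\ell\sum_{s<\ell}Z(\nu,s). \tag{18}$$

Within an epoch we need a factor close to $1$. Modify the segment by rejecting, with certainty, every column whose selection would raise the exposure above $\eta^2$. This rule depends only on the history. A history reaching $(\nu,s+1)$ rejected all such columns anyway. Its density can only increase under the modification, since some factors $1-f$ are replaced by $1$.

In the modified experiment all levels are quiet, so $D<H$ and $\chi=\eta^2$. The proofs of (15) and (17) are unchanged, as the forced rejections carry no information. Thus $\mathcal I\le Cq^2\eta^2H^2$, and

$$Z(\nu,s+1)\le(1+Cq^{-2})\,Z(\nu,s)\le\Big(1+\frac1{10r}\Big)Z(\nu,s). \tag{19}$$

The constant $C$ here does not depend on $C_0$, so the last inequality holds once $C_0$ is large.

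Iterating (18) and (19) over at most $r$ epochs gives

$$\sum_{\nu<r}\sum_{s<\ell}Z(\nu,s)\le(Cq\ell)^{2r}e^{\ell/10}\le(Cq\ell)^{2r}2^{\ell/4}.$$

By (13) and (14), the probability of aborting is at most $576\,\beta\,4^{-\ell}$ times this sum. This proves (12). □

### D. Proof of Theorem 1

For $i\in S$, let $D_{it}$ be the value of $D_i$ at threshold $\theta_t$ in round $t$, and put $z_{it}=|\langle u_i,v\rangle|/\theta_t$. The preceding level selected nothing, so $z_{it}<4$. Since $v=\sum_{i\in S}x_i\|Pa_i\|u_i$ and $|\xi_i|\le1$,

$$\sum_t\kappa_t\le\sum_{i\in S}W_i,\qquad W_i=\sum_tD_{it}z_{it}. \tag{20}$$

Let $E_t$ be events decided in round $t$, with $\pi_t=\Pr(E_t\mid\mathcal F_t)$. The partial products of $\exp(\pi_t/2-1_{E_t})$ form a supermartingale. So, except with probability $e^{-\ell}$,

$$\sum_t\pi_t\le2\sum_t1_{E_t}+2\ell. \tag{21}$$

First let $E_t$ be the event that $i$ is boosted, which occurs at most $r$ times. Suppose the final threshold satisfies $|\langle u_i,v\rangle|\ge7\theta$. Either the counter exceeds $\eta^2$, or (11) is the sum of a number of modulus greater than $5$ and a Gaussian of variance at most $\eta^2$. In both cases $i$ is boosted with probability at least $1/2$. By (9), $\pi_t\ge z_{it}^2/392$. Hence (21) gives $\sum_tz_{it}^2\le C(r+\ell)$.

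Next let $E_t$ be the event that the final level of round $t$ has $D_i\ge2^\ell$. By (9), $\pi_t\ge\frac14\min\{1,4^{-\ell}D_{it}^2\}$. If $M_i<2^\ell$, none of these events occurs, and (21) gives $\sum_tD_{it}^2\le8\ell\,4^\ell$.

Cauchy–Schwarz and Lemma 5 now imply

$$\Pr\big(W_i>C2^\ell(r+\ell)\big)\le\beta(Cq\ell)^{2r}2^{-7\ell/4}+2e^{-\ell}.$$

Both terms decay faster than $2^{-\ell}$. Summing the tail, and using $\sum_\ell\ell^{2r+1}2^{-3\ell/4}\le(Cr)^{2r+1}$ and $r\le q$, we get

$$\mathbb EW_i\le\beta(Cq)^{4r+2}.$$

By Lemma 2 and (20),

$$\mathbb E|T|\le k+6Rq^6\,\beta k(Cq)^{4r+2}\le\beta k\,2^{\Lambda/r}(C\Lambda)^{4r+8}.$$

The choice of $r$ gives (7). □

## V. Conclusions

We have shown that, with random coefficient values, full spark alone permits efficient exact recovery at linear sparsity whenever $N=O(n)$. The preconditioning proposed in [3] achieves this once it is repeated during the pursuit, even for matrices on which every fixed preconditioner leaves the coherence near $1$.

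The result has clear limits. It concerns exact data and arithmetic, and its constants are large. At fixed $k/n$, the failure bound is a small constant that does not vanish with $n$.

It also uses two real random parameters per coefficient, so it does not cover the single real vector considered in [3]. With one parameter, $4^{-s}$ in (13) becomes $2^{-s}$, and the final series diverges. Is linear sparsity possible in that case? Can the overhead in (2) be reduced to $O(\log(N/k))$, as for Gaussian matrices? We leave both questions open.
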